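# Lower Semicontinuity of Efficient Point Multifunctions Can Be Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chuong, Yao and Yen showed that, in finite dimensions, the domination hypothesis in a lower semicontinuity theorem for efficient point multifunctions can be replaced by a closedness hypothesis on the data. We prove a lower bound for any such replacement in $c_0$ with its usual order. For problems given by countably many linear inequalities with one real parameter on the right-hand side, lower semicontinuity is $\Pi^1_3$-complete. No $\Sigma^1_3$ condition lies between domination and lower semicontinuity, even when the unperturbed set is a single point. For one computable system, lower semicontinuity holds exactly when every real number is constructible, so ZFC, if consistent, does not decide it. The main step realizes every $\Sigma^1_2$ subset of $[0,1]$ containing $0$ as the set of solvable parameters of a problem with closed bounded convex graph. This is possible for some cone exactly in the nonreflexive Banach spaces, and for the positive cone of a Banach lattice exactly when the lattice contains $c_0$.

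**Key words:** *efficient point multifunction, lower semicontinuity, domination property, containment property, projective set, independence from ZFC*

**Mathematics Subject Classification:** *90C29, 90C31, 03E15, 03E35, 46B10*

## 1 Introduction

This paper concerns the limits of stability theory for parametric vector optimization. We begin by fixing the model.

Let $Y$ be a real Banach space, $K\subset Y$ a pointed closed convex cone, and $F:[0,1]\rightrightarrows Y$ a multifunction. We study the problem
$$\min{}_K\{y \mid y\in F(p)\} \tag{1.1}$$
near the parameter value $p=0$.

**Definition 1.1.** The set of *efficient points* of $A\subset Y$ is $E(A|K)=\{y\in A\mid A\cap(y-K)=\{y\}\}$. The *efficient point multifunction* of (1.1) is $\mathcal F(p)=E(F(p)|K)$. We call $\operatorname{dom}\mathcal F=\{p\mid \mathcal F(p)\ne\emptyset\}$ the *solvability set*.

**Definition 1.2.** A *linear system* $\Lambda$ is a sequence of inequalities
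$$\sum_i\alpha_{ni}y_i\le \beta_n+\beta_n'p\qquad(n=1,2,\dots), \tag{1.2}$$
each with integer coefficients and finitely many unknowns. Its set of solutions $y\in c_0$ is denoted by $F_\Lambda(p)$. We write $\mathcal F_\Lambda(p)$ for the set of efficient points of $F_\Lambda(p)$ in the coordinatewise order.

Sufficient conditions for lower semicontinuity of $\mathcal F$ were given by Penot and Sterna-Karwat [18], by Bednarczuk [5, 6] and, for convex problems, by Miglierina and Molho [16]. Chuong, Yao and Yen [8] weakened Bednarczuk's containment and domination hypotheses to local ones. These hypotheses still refer to the unknown sets $\mathcal F(p)$, $p\neq0$. In [8, Theorem 5.2] they are replaced by a closedness condition on $F$ itself, at the price of assuming that $Y$ is locally compact, that is, finite-dimensional. The existence theory of Borwein [7] and Ha [10] supplies domination for special sets and cones in infinite dimensions. Another hypothesis of [6, 8], density of the strictly efficient points, can fail for weakly compact convex sets in $\ell^2$, as shown by Daniilidis, De Bernardi and Miglierina [9].

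Local compactness cannot simply be deleted from [8, Theorem 5.2], because the unit ball of $c_0$ has no efficient point. One may still hope for a condition on the data that covers the problems treated by the domination and containment theorems and is simpler than their hypotheses. We show that no such condition exists, even for linear systems, when simplicity is measured in the projective hierarchy. We also give a computable linear system for which lower semicontinuity of $\mathcal F_\Lambda$ at $0$ is independent of ZFC, provided that ZFC is consistent.

The closest precedents come from descriptive set theory. Jayne and Rogers [11] and Kaufman [13] constructed closed convex sets with non-Borel sets of extreme points, and our coding of a coanalytic set by a convex set of measures is in that tradition. Sets of exact class $\Sigma^1_2$ in analysis were found by Becker [3], by Becker, Kahane and Louveau [4], and by Kaufman [14]. We know of no earlier projective lower bound or independence result for the semicontinuity of efficient points. The difficulty here is to combine a convex graph with a single real parameter: each $F(p)$ must contain mixtures of points belonging to other parameters, yet its solvability must depend only on whether $p$ lies in a prescribed set.

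Sect. 2 collects the preliminaries. In Sect. 3 we construct a linear system with a prescribed $\Sigma^1_2$ solvability set. Sect. 4 determines the Banach spaces and Banach lattices in which such problems exist. Sect. 5 contains the lower bound and the independence theorem. Sect. 6 shows that, for nonconvex values, independence also occurs in $\ell^2$ once the density hypothesis is dropped.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and denote the closed unit ball of $Y$ by $B_Y$. Below, $V,V_0,W$ are neighborhoods of $0$ in $Y$, and $U$ is a neighborhood of $0$ in $[0,1]$.

A multifunction $F$ with $F(0)\ne\emptyset$ is *lower semicontinuous* (lsc) at $0$ if every open set meeting $F(0)$ meets $F(p)$ for all small $p$. It is *Hausdorff upper semicontinuous* (H-usc) at $0$ if, for each $W$, we have $F(p)\subset F(0)+W$ for all small $p$. A point $y\in A$ is *strictly efficient*, written $y\in E_1(A|K)$, if every sequence $y_n\in A$ with $\operatorname{dist}(y-y_n,K)\to0$ converges to $y$. The density hypothesis of [6, 8] is
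$$\mathcal F(0)\subset\operatorname{cl}E_1(F(0)|K). \tag{2.1}$$

**Definition 2.1** (see [5, 8]). A set $A$ has the *domination property* if $A\subset E(A|K)+K$. For a multifunction $F$ we consider four properties.

- (DP): there is $U$ such that $F(p)$ has the domination property for all $p\in U$.
- (K-locDP): for each $y_0\in\mathcal F(0)$ there are $V_0,U$ such that $(y_0+V_0-K)\cap F(p)\subset\mathcal F(p)+K$ for all $p\in U$.
- (CP): for each $W$ there are $V,U$ such that $[F(p)\setminus(\mathcal F(p)+W)]+V\subset\mathcal F(p)+K$ for all $p\in U$.
- (locCP): for each $y_0\in\mathcal F(0)$ there is $V_0$ such that the condition in (CP) holds with $(y_0+V_0)\cap F(p)$ in place of $F(p)$, the sets $\mathcal F(p)$ being unchanged.

**Definition 2.2.** We call $F$ *admissible* if its graph is closed and convex and, for some $C>0$,
$$\emptyset\ne F(p)\subset CpB_Y\quad\forall p\in[0,1].$$

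An admissible $F$ has closed values, satisfies $F(0)=\{0\}$ and (2.1), and is H-usc and lsc at $0$.

**Proposition 2.3.** *For admissible $F$,*
$$\text{(DP)}\Leftrightarrow\text{(K-locDP)}\Rightarrow\text{(CP)}\Leftrightarrow\text{(locCP)}\Leftrightarrow \mathcal F\text{ is lsc at }0.$$
*The last three properties hold exactly when $\operatorname{dom}\mathcal F$ is a neighborhood of $0$.*

*Proof.* We have $\mathcal F(0)=\{0\}$, and any given $V_0$ contains $F(p)$ for small $p$. This gives the first two equivalences. It also shows that $\mathcal F$ is lsc at $0$ exactly when $\mathcal F(p)\neq\emptyset$ for small $p$. The inclusions in (DP) and (CP) fail when $\mathcal F(p)=\emptyset$. If $\mathcal F(p)\ne\emptyset$ and $2CpB_Y\subset W$, then the left-hand side in (CP) is empty. □

We use standard facts on projective sets [15, Sect. 37]. A subset of a Polish space is *analytic* ($\Sigma^1_1$) if it is the projection of a closed set along $\mathbb N^{\mathbb N}$. The $\Pi^1_n$ sets are the complements of $\Sigma^1_n$ sets, and the $\Sigma^1_{n+1}$ sets are the projections of $\Pi^1_n$ sets. The latter projections may be taken along any fixed uncountable Polish space.

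These classes are closed under countable unions, countable intersections and continuous preimages. The class $\Pi^1_n$ is also closed under universal quantification over Polish spaces. Some $\Pi^1_3$ subset of the Cantor space $2^{\mathbb N}$ is not $\Sigma^1_3$. A $\Pi^1_3$ set is *complete* if every $\Pi^1_3$ subset of $2^{\mathbb N}$ is a continuous preimage of it. The word *effectively* refers to the parameter-free (lightface) classes of [17, Chap. 3].

For a finite binary word $s$, let $[s]\subset2^{\mathbb N}$ be the cylinder of sequences beginning with $s$. Let $G$ be the set of sequences with infinitely many ones. Recording the gaps between successive ones gives a computable homeomorphism of $G$ onto $\mathbb N^{\mathbb N}$.

**Definition 2.4.** Let $(R_k,s_k)_{k\ge1}$ be a sequence in which each $R_k\subset\mathbb R^2$ is empty or is a product of two bounded open intervals with rational endpoints, and each $s_k$ is a binary word containing a one. Put
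$$H(\xi)=G\setminus\bigcup\{[s_k]\mid \xi\in R_k\}\qquad(\xi\in\mathbb R^2).$$
We call the sequence a *code for* $S\subset[0,1]$ if the following hold.

(i) For $p\in S$, there is $a\in[p/3,2p/3]$ with $H(p,a)=\emptyset$.

(ii) For $p\in[0,1]\setminus S$, we have $H(p,a)\ne\emptyset$ for all $a\in\mathbb R$.

**Lemma 2.5.** *Every $\Sigma^1_2$ set $S\subset[0,1]$ containing $0$ has a code. If $S$ is effectively $\Sigma^1_2$, it has a computable code.*

*Proof.* Identify $\mathbb N^{\mathbb N}$ with the irrationals of $[0,1]$ by continued fractions. Then $S$ is the first projection of a $\Pi^1_1$ set $Q\subset[0,1]^2$. The set
$$D=\{(0,0)\}\cup\{(p,a)\mid p>0,\ (p,\,3a/p-1)\in Q\}$$
is $\Pi^1_1$. Hence $\mathbb R^2\setminus D$ is the projection of a closed subset of $\mathbb R^2\times G$. Write the complement of this closed set as $\bigcup_kR_k\times([s_k]\cap G)$, with each $s_k$ ending in a one. Then $H(\xi)=\emptyset$ exactly when $\xi\in D$, which gives (i) and (ii).

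In the effective case, $Q$ and $D$ are effectively $\Pi^1_1$. By the normal form for effectively analytic sets, the union can then be enumerated by an algorithm. □

## 3 Linear Systems and the Domination Property

Throughout this section we fix a set $S\subset[0,1]$ containing $0$ and a code for it. A *measure* means a finite nonnegative Borel measure $\pi$ on $2^{\mathbb N}$ concentrated on $G$. Its mass is $\|\pi\|$, and $\delta_z$ is the unit mass at $z$. Note that $\pi\le\pi'$ if and only if $\pi[s]\le\pi'[s]$ for all words $s$.

The idea is as follows. A number $a$ is a proposed witness for $p\in S$, and a point of $H(p,a)$ refutes it. A feasible point will be a sequence of cells whose loads tend to zero. A refutation allows a cell to be filled, which improves the point. A true witness locks a cell, and a locked cell prevents all later cells from moving.

We first express refutation by linear inequalities, using the tangent planes of a strictly convex function. For $\xi=(p,a)$ and $\eta\in\mathbb R^2$, put
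$$q(\xi)=p^2+(p-a)^2,\qquad \ell_\eta(\xi)=q(\xi)-q(\xi-\eta),$$
$$\theta_k(\eta)=\min\Big\{2^{-k},\ \tfrac14\operatorname{dist}_\infty(\eta,\mathbb R^2\setminus R_k)^2\Big\}.$$
The function $\ell_\eta$ is affine. For $\eta\in\mathbb Q^2$, its coefficients and the number $\theta_k(\eta)$ are rational. The function $\theta_k$ is continuous and is positive exactly on $R_k$. Since $q(\xi)\ge\frac12\|\xi\|_\infty^2$, we have
$$2\theta_k(\eta)\le q(\xi-\eta)\quad\text{whenever }\xi\notin R_k. \tag{3.1}$$

For a measure $\pi$ with $\|\pi\|\le2$, define
$$\varepsilon(\xi,\pi)=\sup\{\theta_k(\eta)\pi[s_k]-q(\xi-\eta)\mid k\in\mathbb N,\ \eta\in\mathbb R^2\}. \tag{3.2}$$
By continuity, it suffices to use $\eta\in\mathbb Q^2$. The function $\varepsilon$ is nondecreasing in $\pi$, and $0\le\varepsilon(\xi,\pi)\le\|\pi\|/2$.

**Lemma 3.1.** (i) *We have $\varepsilon(\xi,\pi)=0$ if and only if $\pi$ is concentrated on $H(\xi)$.*

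(ii) *If $\varepsilon(\xi,\pi)>0$ or $H(\xi)\ne\emptyset$, then there is $z\in G$ such that $\varepsilon(\xi,\pi+\tau\delta_z)=\varepsilon(\xi,\pi)$ for $0\le\tau\le2-\|\pi\|$.*

*Proof.* (i) Suppose that $\varepsilon(\xi,\pi)=0$ and $\xi\in R_k$. Taking $\eta=\xi$ in (3.2) gives $\pi[s_k]=0$. Thus $\pi$ is concentrated on $H(\xi)$. Conversely, for such a $\pi$ the terms of (3.2) with $\xi\in R_k$ are nonpositive because $\pi[s_k]=0$. The other terms are nonpositive by (3.1).

(ii) If $\varepsilon(\xi,\pi)=0$, take $z\in H(\xi)$ and apply (i). Otherwise choose $N$ with $2^{-N}\le\varepsilon(\xi,\pi)$. Each $s_k$ contains a one, so a point $z\in G$ beginning with sufficiently many zeros lies outside $[s_1]\cup\dots\cup[s_N]$. Adding $\tau\delta_z$ leaves the terms with $k\le N$ unchanged. The terms with $k>N$ remain at most $2\cdot2^{-k}\le2^{-N}$. □

**Definition 3.2.** Let $0<p\le1$. A *cell* is a quadruple $\gamma=(a,b,\mu,\nu)$ of two nonnegative numbers and two measures such that
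$$a+b\le p,\qquad \mu\le\nu,\qquad \|\mu\|\le p,\qquad\|\nu\|\le2p.$$
Its *load* and *cost* are
$$\lambda(\gamma)=a+b+\|\mu\|+\|\nu\|,\qquad \rho(\gamma)=q(p,a)+\varepsilon\big((p,a),\nu-\mu\big).$$
We write $\gamma\preceq\gamma'$ if each component of $\gamma$ is at most the corresponding component of $\gamma'$. If also $\rho(\gamma')\le\rho(\gamma)$, then $\gamma'$ is an *improvement* of $\gamma$. A cell is *full* if its load is $4p$. It is *locked* if
$$a+b=p,\qquad\mu=\nu,\qquad\|\mu\|=p,\qquad H(p,a)=\emptyset.$$

The part $\mu$ of $\nu$ is exempt from the cost. It serves to absorb the small amounts of mass introduced by convex combinations. We always have $\lambda(\gamma)\le4p$ and $\rho(\gamma)\le2p^2+p\le3p$, and a locked cell has load $3p$. Moreover,
$$\gamma\preceq\gamma'\ \text{ and }\ \lambda(\gamma')\le\lambda(\gamma)\quad\Longrightarrow\quad\gamma'=\gamma. \tag{3.3}$$

**Lemma 3.3.** (i) *A full or locked cell has no improvement other than itself.*

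(ii) *Every cell has an improvement that is full or locked. If $p\notin S$, every cell has a full improvement.*

(iii) *If $p\in S$, every cell of load at most $p/3$ has a locked improvement.*

*Proof.* (i) For full cells use (3.3). Let $\gamma'$ improve a locked cell $\gamma$. The bounds in Def. 3.2 force $a'=a$, $b'=b$ and $\mu'=\mu$. Comparing costs gives $\varepsilon((p,a),\nu'-\mu)=0$. By Lemma 3.1(i), the measure $\nu'-\mu$ is concentrated on $H(p,a)=\emptyset$. Hence $\nu'=\mu=\nu$.

(ii) First raise $b$ to $p-a$. If $\|\nu\|\ge p$, replace $\mu$ by $\mu+\tau(\nu-\mu)$, with $\tau\in[0,1]$ chosen so that the mass becomes $p$. If $\|\nu\|<p$, replace both measures by $\nu+(p-\|\nu\|)\delta_z$, where $z\in G$ is arbitrary. In either case $\nu-\mu$ does not increase. We have thus obtained an improvement with $a+b=\|\mu\|=p$.

If Lemma 3.1(ii) applies to $\xi=(p,a)$ and $\pi=\nu-\mu$, add $(2p-\|\nu\|)\delta_z$ to $\nu$, with $z$ given by that lemma. This fills the cell without changing its cost. Otherwise $\varepsilon(\xi,\pi)=0$ and $H(\xi)=\emptyset$. Then $\pi=0$, and the cell is locked. When $p\notin S$, there are no locked cells by Def. 2.4(ii).

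(iii) Choose $a^*\in[p/3,2p/3]$ with $H(p,a^*)=\emptyset$, and a measure $\nu^*\ge\nu$ of mass $p$. The cell $\gamma^*=(a^*,p-a^*,\nu^*,\nu^*)$ is locked, and $\gamma\preceq\gamma^*$. Since $a\le a^*\le p$, we have $\rho(\gamma^*)=q(p,a^*)\le q(p,a)\le\rho(\gamma)$. □

**Definition 3.4.** A *configuration* at $p\in(0,1]$ is a sequence $x=(\gamma_j,r_j,t_j)_{j\ge1}$ of cells and real numbers such that the loads $\lambda_j=\lambda(\gamma_j)$ are nonincreasing and tend to $0$, and
$$\rho(\gamma_j)\le r_j\le4p,\qquad h_j:=\frac{(4p-\lambda_j)^2}{5p-\lambda_{j+1}}\le t_j\le4p\qquad\forall j. \tag{3.4}$$
We write $x'\le x$ if $\gamma_j\preceq\gamma'_j$, $r'_j\le r_j$ and $t'_j\le t_j$ for all $j$.

Configurations exist: take zero cells and $r_j=t_j=4p$.

**Theorem 3.5.** *Let $0<p\le1$. If $p\notin S$, no configuration at $p$ is minimal. If $p\in S$, then for every configuration $x$ at $p$ there is a minimal configuration $x'\le x$.*

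*Proof.* Suppose that $p\notin S$, and let $x$ be a configuration. Since $\lambda_i\to0$, there is a first index $j$ for which $\gamma_j$ is not full. Replace $\gamma_j$ by a full improvement and leave everything else unchanged. The loads are still nonincreasing. The new $h_i$ vanish for $i\le j$ and are unchanged for $i>j$. We therefore obtain a configuration strictly below $x$.

Now suppose that $p\in S$. Choose $n$ with $\lambda_n\le p/3$. By Lemma 3.3, we can choose full or locked improvements of $\gamma_1,\dots,\gamma_n$, the last one being locked. Let $j$ be the first index at which the chosen improvement is locked. Let $\gamma'_i$ be the chosen improvement for $i\le j$, and put $\gamma'_i=\gamma_i$ for $i>j$. The new loads are
$$4p,\dots,4p,\ 3p,\ \lambda_{j+1},\lambda_{j+2},\dots$$
They are nonincreasing, since $3p=\lambda'_j\ge\lambda_j$. We have $h'_i=0$ for $i<j$, $h'_j\le h_j$, and $h'_i=h_i$ for $i>j$. Setting $r'_i=\rho(\gamma'_i)$ and $t'_i=h'_i$ for all $i$ thus gives a configuration $x'\le x$.

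To see that $x'$ is minimal, let $x''\le x'$. Since $\rho(\gamma''_i)\le r''_i\le r'_i=\rho(\gamma'_i)$, each $\gamma''_i$ improves $\gamma'_i$. Lemma 3.3(i) gives $\gamma''_i=\gamma'_i$ for $i\le j$.

Suppose that $\gamma''_i=\gamma'_i$ for some $i\ge j$. Then $h''_i$ and $h'_i$ have the same numerator, which is positive because $\lambda'_i\le3p$. The inequalities $h''_i\le t''_i\le t'_i=h'_i$ now imply $\lambda''_{i+1}\le\lambda'_{i+1}$. By (3.3), $\gamma''_{i+1}=\gamma'_{i+1}$. By induction all the cells agree, and (3.4) then forces $x''=x'$. □

We next describe configurations by linear inequalities. Take real unknowns $a_j,b_j,r_j,t_j,\mu_j[s],\nu_j[s]$, where $j\in\mathbb N$ and $s$ runs over all binary words, including the empty word $\varnothing$. Abbreviate $\lambda_j=a_j+b_j+\mu_j[\varnothing]+\nu_j[\varnothing]$. For all $j,k,s$, all $\eta\in\mathbb Q^2$ and all $\alpha\in\mathbb Q$, impose
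$$
\begin{gathered}
a_j,b_j\ge0,\quad a_j+b_j\le p,\quad\mu_j[\varnothing]\le p,\quad\nu_j[\varnothing]\le2p,\quad\lambda_{j+1}\le\lambda_j,\\
0\le\mu_j[s]\le\nu_j[s],\quad\mu_j[s]=\mu_j[s0]+\mu_j[s1],\quad\nu_j[s]=\nu_j[s0]+\nu_j[s1],\\
\ell_\eta(p,a_j)+\theta_k(\eta)\big(\nu_j[s_k]-\mu_j[s_k]\big)\le r_j\le4p,\\
2\alpha(4p-\lambda_j)-\alpha^2(5p-\lambda_{j+1})\le t_j\le4p.
\end{gathered}\tag{3.5}
$$
The choices $\eta=0$ and $\alpha=0$ give $r_j,t_j\ge0$.

Record a solution as an array $u=(u_{mn})_{m,n\ge1}$ with the following rows, listed in a fixed computable order:

- the row $(-\lambda_1,-\lambda_2,-\lambda_3,\dots)$;
- for each $j$ and $s$, the row $(-\nu_j[s],-\nu_j[s0],-\nu_j[s00],\dots)$;
- for each quantity $v$ among $-a_j,-b_j,-\mu_j[s],r_j,t_j$, the row $(v,0,0,\dots)$.

Each unknown is, up to sign, the first entry of its own row. Every other entry is a finite integer combination of unknowns. Adjoining these identities, we regard (3.5) as a system in $u$.

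Let $Z(p)$ be the set of its solutions all of whose rows tend to zero. Put
$$M=\{u\in[-4,4]^{\mathbb N\times\mathbb N}\mid u_{m2}\le u_{m3}\le\dots\le0\ \ \forall m\},$$
$$M_0=\{u\in M\mid\lim_nu_{mn}=0\ \ \forall m\}.$$
Both sets are convex and contain $0$, and $M$ is compact for entrywise convergence. Every solution of (3.5) lies in $pM$.

**Corollary 3.6.** *We have $\emptyset\ne Z(p)\subset pM_0$ for all $p\in[0,1]$. In the entrywise order, $Z(p)$ has no minimal element if $p\notin S$. If $p\in S$, every element of $Z(p)$ lies above a minimal one.*

*Proof.* Since $\ell_\eta(0,0)=-q(\eta)\le0$, we have $Z(0)=\{0\}$. Let $p>0$.

The second line of (3.5) says that $\mu_j\le\nu_j$ define Borel measures on $2^{\mathbb N}$. The complement of $G$ consists of the countably many points $s000\ldots$. Hence these measures are concentrated on $G$ exactly when the rows of the second kind tend to zero.

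The supremum of the left-hand side of the third line over $k,\eta$ is $\rho(\gamma_j)$. The supremum in the fourth line over $\alpha$ is $h_j$. Thus $Z(p)$ is the set of arrays of configurations at $p$, and its entrywise order is the order of Def. 3.4. Theorem 3.5 completes the proof. □

## 4 Nonreflexivity and the Lower Semicontinuity

We need two classical results.

- A Banach lattice contains an isomorphic copy of $c_0$ if and only if it contains a closed sublattice that is lattice isomorphic to $c_0$. If it contains no such copy, all its norm bounded monotone sequences converge [2, Theorem 4.60].
- A bounded subset of a Banach space that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence (Kadec and Pełczyński; see [1, Theorem 1.5.6]).

**Theorem 4.1.** *Let $Y$ be a nonreflexive Banach space. There is a pointed closed convex cone $K\subset Y$ with $\operatorname{int}K\neq\emptyset$ that has the following property:*

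$(*)$ *For every $\Sigma^1_2$ set $S\subset[0,1]$ containing $0$, there is an admissible $F$ such that $F(p)$ has the domination property for $p\in S$, and $\mathcal F(p)=\emptyset$ for $p\notin S$.*

*If $Y$ is a Banach lattice containing $c_0$, its positive cone also has property $(*)$. For the positive cone of $c_0$, one can take $F=F_\Lambda$ with a linear system $\Lambda$, which is computable if $S$ is effectively $\Sigma^1_2$.*

*Proof.* Suppose that a cone $K$ and a linear map $J:\operatorname{span}M_0\to Y$ satisfy the following conditions.

(J1) The set $J(M_0)$ is bounded.

(J2) For $u,u'\in M_0$, we have $Ju-Ju'\in K$ if and only if $u\ge u'$ entrywise.

(J3) If $u^i\in M_0$, $u^i\to u$ entrywise and $Ju^i\to y$, then $u\in M_0$ and $Ju=y$.

Choose a code for $S$ by Lemma 2.5, and put $F(p)=J(Z(p))$. The graph of $F$ is convex because (3.5) is affine in $(p,u)$. To check that it is closed, let $p_i\to p$, $u^i\in Z(p_i)$ and $Ju^i\to y$. A subsequence of $(u^i)$ converges entrywise to some $u\in M$, which solves (3.5) at $p$. By (J3), $u\in Z(p)$ and $y=Ju$. Corollary 3.6, (J1) and (J2) now give $(*)$. It remains to construct $J$.

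*The lattice case.* Identify $c_0$ with $c_0(\mathbb N\times\mathbb N)$ by a computable bijection, and put $Ju=(2^{-m}u_{mn})$. For $u\in M$, this array belongs to $c_0$ exactly when $u\in M_0$. Conditions (J1)–(J3) follow.

Substituting $u_{mn}=2^my_{mn}$ in (3.5), splitting equations into pairs of inequalities and clearing denominators gives a linear system $\Lambda$ with $F=F_\Lambda$. It is computable if the code is. For a general lattice containing $c_0$, compose $J$ with a lattice embedding.

*The general case.* Take $f\in Y^*$ of norm one. The closed convex set $\{y\mid f(y)=1,\ \|y\|\le2\}$ contains a translate of a ball of the nonreflexive space $\ker f$. It is therefore not weakly compact, and so it contains a basic sequence. Call the first term $w$, and relabel the others as $v_{mn}$ with $m\ge1$, $n\ge0$. Let $Y_0$ be the closed span of the $v_{mn}$, and let $v^*_{mn}\in Y_0^*$ be the coordinate functionals. Then $w\notin Y_0$.

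With the convention $u_{m0}=0$, define
$$Ju=\sum_{m\ge1}\sum_{n\ge0}2^{-m}(u_{mn}-u_{m,n+1})\,v_{mn}\qquad(u\in\operatorname{span}M).$$
For $u\in M$ we have $\sum_{n\ge0}|u_{mn}-u_{m,n+1}|\le16$. Hence the series converges absolutely and $\|Ju\|\le32$, which proves (J1).

The functionals $g_{mn}=-2^m\sum_{l<n}v^*_{ml}$, for $m,n\ge1$, separate the points of $Y_0$. By telescoping,
$$g_{mn}(Ju)=u_{mn},\qquad f(Ju)=-\sum_m2^{-m}\lim_nu_{mn}. \tag{4.1}$$
In the situation of (J3), the first identity gives $y=Ju$. The second gives $f(Ju)=\lim_i f(Ju^i)=0$. All row limits of $u$ are nonpositive, so they must all vanish. This proves (J3).

Choose $\varphi\in Y^*$ vanishing on $Y_0$ with $\varphi(w)=1$. Extend $g_{mn}/\|g_{mn}\|$ to a functional of norm one on $Y$. Add a multiple of $\varphi$ to obtain $\hat g_{mn}$ with $\hat g_{mn}(w)=1$. Then $\|\hat g_{mn}\|\le1+3\|\varphi\|$. Put
$$K=\{y\in Y\mid\operatorname{dist}(y,Y_0)\le3\varphi(y),\ \ \hat g_{mn}(y)\ge0\ \ \forall m,n\ge1\}.$$
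This is a closed convex cone. The uniform bound on the $\hat g_{mn}$ and the inequality $\|w\|\le2$ show that $w\in\operatorname{int}K$. If $\pm y\in K$, then $y\in Y_0$ and all $g_{mn}(y)$ vanish, so $y=0$. Finally, $K\cap Y_0=\{y\in Y_0\mid g_{mn}(y)\ge0\ \forall m,n\}$, and (J2) follows from (4.1). □

The class $\Sigma^1_2$ cannot be enlarged when $Y$ is separable. Indeed, if $F$ has closed graph, then the set of $(p,y)$ for which some $y'\in F(p)$ satisfies $y-y'\in K\setminus\{0\}$ is analytic. So the graph of $\mathcal F$ is $\Pi^1_1$, and $\operatorname{dom}\mathcal F$ is $\Sigma^1_2$. In $c_0$, $c$ and $C[0,1]$ with their usual orders, the solvability sets of admissible problems are therefore exactly the $\Sigma^1_2$ sets containing $0$.

The assumptions on the space are also sharp. The positive half of the next statement is the standard existence argument (cf. [7, 10]).

**Corollary 4.2.** *A Banach space has a cone with property $(*)$ if and only if it is nonreflexive. The positive cone of a Banach lattice has property $(*)$ if and only if the lattice contains $c_0$. For any cone in a reflexive space, and for the positive cone of a lattice without $c_0$, every admissible $F$ satisfies* (DP), *and $\mathcal F$ is lsc at $0$.*

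*Proof.* By Theorem 4.1 and Proposition 2.3, it suffices to prove that in the last two cases every nonempty closed bounded convex set $A$ has the domination property. By Zorn's lemma, it is enough to find a lower bound in $A$ for each nonempty chain in $A$.

Regard the chain as a decreasing net. In a reflexive space it has a weak cluster point. In a lattice without $c_0$ it is Cauchy, since otherwise it would contain a bounded decreasing sequence that does not converge. In either case the resulting point lies in $A$ and is a lower bound, because $A$ and $K$ are weakly closed. □

For comparison, we recall the closed-valued case of a result of Chuong, Yao and Yen.

**Theorem 4.3** (see [8, Theorem 5.2]). *Let $\dim Y<\infty$. If $F$ has closed values, is H-usc and lsc at $0$, and satisfies* (2.1), *then $\mathcal F$ is lsc at $0$.*

The multifunctions of Theorem 4.1 satisfy all these hypotheses except the one on the dimension. For them, the conclusion holds exactly when the given $\Sigma^1_2$ set $S$ is a neighborhood of $0$.

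## 5 Projective Complexity and the Lower Semicontinuity

There are countably many inequalities of the form (1.2). The set $\mathcal L$ of all linear systems is therefore a Polish space, as a countable power of a countable discrete set.

**Definition 5.1.** Let $\mathcal L_+$ consist of the systems $\Lambda$ for which $F_\Lambda$ is admissible and every value $F_\Lambda(p)$ has the domination property. Let $\mathcal L_-$ consist of those for which $F_\Lambda$ is admissible and $\mathcal F_\Lambda(p)=\emptyset$ for a dense set of $p\in[0,1]$.

By Proposition 2.3, the five properties
$$\mathcal F_\Lambda\text{ is lsc at }0,\quad\text{(DP)},\quad\text{(K-locDP)},\quad\text{(CP)},\quad\text{(locCP)} \tag{5.1}$$
all hold on $\mathcal L_+$ and all fail on $\mathcal L_-$.

**Theorem 5.2.** *Each property in* (5.1) *defines a $\Pi^1_3$-complete subset of $\mathcal L$. Moreover, every $\Sigma^1_3$ subset of $\mathcal L$ that contains $\mathcal L_+$ meets $\mathcal L_-$.*

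*Proof.* The relation $y\in F_\Lambda(p)$ is closed in $(\Lambda,p,y)$, so the relation $y\in\mathcal F_\Lambda(p)$ is $\Pi^1_1$. For fixed open $W\subset c_0$, the relations
$$\mathcal F_\Lambda(p)\ne\emptyset,\qquad y\notin\mathcal F_\Lambda(0),\qquad y\in\mathcal F_\Lambda(p)+W,\qquad y\in\mathcal F_\Lambda(p)+K$$
are therefore $\Sigma^1_2$. In (5.1), all neighborhoods may be restricted to countable bases. Each property is then obtained from these relations and Borel relations by countable unions, countable intersections and universal quantifiers over $[0,1]$ and $c_0$. For example, lower semicontinuity says that $\mathcal F_\Lambda(0)\neq\emptyset$ and
$$\forall y\ \forall W\ \exists U\ \forall p\in U\quad\big[\,y\notin\mathcal F_\Lambda(0)\ \text{ or }\ y\in\mathcal F_\Lambda(p)+W\,\big].$$
Hence all five sets are $\Pi^1_3$.

Now let $X\subset2^{\mathbb N}$ be $\Pi^1_3$. There is a $\Sigma^1_2$ set $T\subset2^{\mathbb N}\times(0,\infty)$ such that $\zeta\in X$ exactly when $(\zeta,v)\in T$ for all $v>0$. Put
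$$S_\zeta=\{0\}\cup\{p\in(0,1]\mid(\zeta,\tau p)\in T\text{ for every rational }\tau>0\}.$$
The relation $p\in S_\zeta$ is $\Sigma^1_2$ in $(\zeta,p)$. If $\zeta\in X$, then $S_\zeta=[0,1]$. If $\zeta\notin X$, then $S_\zeta$ omits all positive rational multiples of some $v>0$, so its complement is dense.

Repeat the proof of Lemma 2.5 with $2^{\mathbb N}\times\mathbb R^2$ in place of $\mathbb R^2$. The open set occurring there becomes
$$\bigcup_kO_k\times R_k\times([s_k]\cap G),$$
with clopen sets $O_k\subset2^{\mathbb N}$. Replacing $R_k$ by $\emptyset$ whenever $\zeta\notin O_k$ gives a code for $S_\zeta$.

Let $\Lambda_\zeta$ be the system built from this code in Theorem 4.1, with its inequalities listed in an order independent of $\zeta$. Each inequality in (3.5) involves at most one term of the code. Hence $\zeta\mapsto\Lambda_\zeta$ is continuous. By construction,
$$\zeta\in X\Rightarrow\Lambda_\zeta\in\mathcal L_+,\qquad\zeta\notin X\Rightarrow\Lambda_\zeta\in\mathcal L_-.$$
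This proves completeness. If a $\Sigma^1_3$ set contained $\mathcal L_+$ and missed $\mathcal L_-$, its preimage would be $X$. Every $\Pi^1_3$ subset of $2^{\mathbb N}$ would then be $\Sigma^1_3$, which is false. □

**Remark 5.3.** The systems in $\mathcal L_+$ satisfy the hypotheses of [8, Theorems 4.3 and 4.9]. Viewed in the space $c\supset c_0$, whose positive cone has interior points, they also satisfy those of [8, Theorem 3.2]. The same holds for the theorems of Bednarczuk that these results extend. Hence no generalization of any of these theorems can have a hypothesis that is $\Sigma^1_3$ on $\mathcal L$.

This excludes every condition of the form
$$\exists\omega_1\ \forall\omega_2\ \exists\omega_3\quad\Phi(\Lambda,\omega_1,\omega_2,\omega_3),$$
where $\Phi$ is Borel and the $\omega_i$ range over Polish spaces, for instance spaces of points, sequences or compact sets. It also excludes countable conjunctions and disjunctions of such conditions. In this sense (K-locDP) and (locCP) already have the least possible complexity.

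For the next theorem we use Gödel's constructible universe $L$. The real numbers in $L$ form a subfield of $\mathbb R$, and this set is effectively $\Sigma^1_2$, provably in ZFC [12, Theorem 25.26]. By the theorems of Gödel and Cohen, if ZFC is consistent, it neither proves nor refutes that every real number lies in $L$ [12, Chaps. 13 and 14].

**Theorem 5.4.** *There is an algorithm listing a linear system $\Lambda$ for which ZFC proves the following.*

(i) *$F_\Lambda$ is admissible.*

(ii) *The set $F_\Lambda(p)$ has the domination property if $p\in L$, and it has no efficient point if $p\notin L$.*

(iii) *Each property in* (5.1) *holds if and only if every real number is constructible.*

*Consequently, if ZFC is consistent, each of these five properties of $\Lambda$ is independent of ZFC.*

*Proof.* Apply Lemma 2.5 to the $\Sigma^1_2$ formula defining $S=L\cap[0,1]$. This yields a fixed algorithm for a code, and (3.5) turns it into an algorithm for $\Lambda$. The proof of Theorem 4.1 takes place in ZFC and gives (i) and (ii).

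If every real is constructible, then $\Lambda\in\mathcal L_+$. If some real $v$ is not constructible, neither are its nonzero rational multiples, and so $\Lambda\in\mathcal L_-$. This proves (iii). □

The list of inequalities is thus produced by one program and involves no set-theoretic case distinction. The parameter can also be absorbed into the set.

**Corollary 5.5.** *If ZFC is consistent, there is a closed bounded convex subset of $c_0$, defined by a computable sequence of linear inequalities with integer coefficients, whose domination property is independent of ZFC.*

*Proof.* With $\Lambda$ from Theorem 5.4, take
$$A=\{(p,-p,y)\mid p\in[0,1],\ y\in F_\Lambda(p)\}\subset\mathbb R^2\times c_0\cong c_0.$$
Points with different values of $p$ are incomparable. So $A$ has the domination property exactly when every $F_\Lambda(p)$ has it. □

## 6 Strict Efficiency and the Lower Semicontinuity

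So far, lower semicontinuity has failed because efficient points ceased to exist. The last result shows that independence can occur even when all values have the domination property, if we give up convexity and (2.1).

**Theorem 6.1.** *Let $Y=\ell^2$, $K=\ell^2_+$, and let $S\subset[0,1]$ be a $\Sigma^1_2$ set containing $0$. From a code for $S$ one can define explicitly a multifunction $F:[0,1]\rightrightarrows Y$ such that:*

(i) *$F$ is Lipschitz for the Hausdorff distance, and its values are nonempty, closed and bounded and have the domination property;*

(ii) *$\mathcal F$ is lsc at $0$ if and only if $S$ is a neighborhood of $0$.*

*Proof.* Identify $\ell^2$ with the product of $\mathbb R^4$ and the Hilbert space with orthonormal basis $(e_s)$ indexed by binary words. For $z\in G$, let $z(n)$ be the initial word of $z$ ending at its $n$th one. Put
$$\kappa(z)=\sum_n2^{-n}e_{z(n)}.$$
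These vectors are nonnegative and have norm $1/\sqrt3$, so distinct ones are incomparable.

If $z(n)\ne z'(n)$, then $\|\kappa(z)-\kappa(z')\|\ge2^{-n}$. Thus, if $\kappa(z^i)$ converges, each word $z^i(n)$ is eventually constant in $i$. In that case $z^i$ converges to some $z\in G$, and $\kappa(z^i)\to\kappa(z)$. Since $H$ has closed graph in $\mathbb R^2\times G$, it follows that
$$A(p)=\{(a,-a,p-t,t-p,-\kappa(z))\mid0\le a\le t\le1,\ z\in H(t,a)\}$$
is closed. It is the translate of $A(0)$ by $(0,0,p,-p,0)$. Define
$$F(p)=A(p)\cup\{y_a\mid0\le a\le p\},\qquad y_a=(a,-a,0,0,0).$$
Then $F$ is Lipschitz, with nonempty closed bounded values.

Distinct points of $A(p)$ are incomparable, as are distinct points $y_a$. No $y_a$ lies below a point of $A(p)$. For $0\le a\le p$, some point of $A(p)$ lies below $y_a$ exactly when $H(p,a)\ne\emptyset$. Therefore
$$\mathcal F(p)=A(p)\cup\{y_a\mid0\le a\le p,\ H(p,a)=\emptyset\},$$
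and $F(p)$ has the domination property. This proves (i).

Since $0\in S$, we have $\mathcal F(0)=A(0)\cup\{0\}$. Each point of $A(0)$ is the limit of its translates in $A(p)$. All the sets $A(p)$ stay at distance at least $1/\sqrt3$ from the origin. Hence $\mathcal F$ is lsc at $0$ exactly when, for every small $p$, there is $a\in[0,p]$ with $H(p,a)=\emptyset$. By Def. 2.4, this proves (ii). □

For the computable code of $L\cap[0,1]$, this multifunction provably satisfies every hypothesis of [8, Theorem 4.9] other than (2.1). The conclusion of that theorem holds for it exactly when every real number is constructible.
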